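# A Decentralized Mechanism for Computing Efficient Equilibria in Electricity Markets with Negative Prices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Miehling and Teneketzis showed that a pricing process solves the nonconvex welfare problem of a lossy electricity market if the two prices at the ends of every line have a positive sum. We replace this requirement by a negative price floor. Transmission companies face a deviation charge that vanishes at equilibrium. If an associated network gain is below one, the process converges from any admissible initial price to the global optimum, even when no ordinary competitive equilibrium exists. The result holds on meshed networks, with either quadratic losses or AC real power flows at fixed voltage magnitudes. The constant one is sharp: the problem is NP-hard at gain $1+\epsilon$. For quadratic losses, our floor is also the lowest that any price-based procedure can handle on the given network, up to a factor that tends to one with the marginal losses.

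## I. INTRODUCTION

Deregulated electricity markets use locational marginal prices (LMPs) to coordinate generation companies (GenCos), distribution companies (DistCos), and transmission companies (TransCos). These prices can be negative. Subsidized generation is one cause. Congestion on a loop is another, and it can act even when every marginal cost is positive.

Negative prices obstruct decentralized market clearing. If the prices at the ends of a line have a negative sum, its owner profits from dissipating power. The owner's surplus is then not concave, and a competitive equilibrium may fail to exist. We ask how far prices can fall before the efficient outcome can no longer be found by posting prices and observing responses.

Our starting point is Theorem 1 of Miehling and Teneketzis [1]. For quadratic losses, it states that dual decomposition reaches a globally optimal competitive equilibrium, assuming $\lambda_n+\lambda_m>0$ on every line at every iteration. Related guarantees have a similar sign restriction. Palma-Behnke et al. [2] show that nonnegative prices make a local optimum global. Tosatto et al. [3] show that positive average prices exclude artificial losses, and note that market software resorts to branch and bound otherwise. For AC flows, [4] and [5] use exact convex relaxations, which rely on radial networks, phase shifters, or the disposal of power. When a relaxation is inexact, Guo et al. [6] bound lost opportunity costs by the relaxation gap. Linearized loss models [7], [8] approximate the nonconvex problem. We know of no earlier pricing process for this model that provably finds the global optimum in the absence of an ordinary equilibrium.

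Several of our ingredients are classical. Strong convexity of an objective can offset the nonconvexity of constraints [9], and quadratic terms can close a duality gap [10]. Price adjustment is stable when excess demand obeys the weak axiom of revealed preference [11], a form of the Minty condition, which also permits ellipsoid methods [12]. Our new step is a particular charge, centered at the load flow of the current schedules. It makes every agent's problem convex and also forces the weak axiom to hold globally.

This paper makes three contributions. **1)** *Optimality at negative prices*: we extend the theorem of [1] to prices above a negative floor and to sinusoidal flows. The condition concerns one multiplier vector, and nothing is assumed about the iterates (Theorem 1). **2)** *Rates*: a constant step size suffices, and a second update rule needs $O(N^2\log(1/\varepsilon))$ rounds on $N$ buses (Theorem 2). **3)** *Sharpness*: below a nearby floor no price-based procedure succeeds (Theorem 3), and just above gain one the problem is NP-hard (Theorem 4).

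## II. ENERGY MARKET MODEL

The network is connected, with $N\ge2$ buses and line set $\mathcal E$. Orient each line $e=(n,m)$ arbitrarily. For voltage angles $\theta$, write $\theta_e=\theta_n-\theta_m$ and $\partial\theta=(\theta_e)_{e\in\mathcal E}$. Line $e$ has conductance $G_e>0$, susceptance $B_e>0$, a flow limit $K_e$, and a nondegenerate compact stability interval $I_e$ for $\theta_e$. Bus $n$ sends power $g_{nm}(\theta_n-\theta_m)$ into the line, so its total injection is
$$f_n(\theta)=\sum_{m\sim n}g_{nm}(\theta_n-\theta_m).$$
Each line belongs to one TransCo.

GenCos and DistCos own arbitrary portfolios of generators and elastic loads, which we call *units*. Unit $j$ injects $p_j\in[\underline p_j,\bar p_j]$ at bus $n(j)$ at cost $c_j(p_j)$. For a load, $p_j$ is minus its consumption and $c_j$ is minus its utility. With inelastic demand $s_n$, the scheduled net injection is
$$q_n(p)=\sum_{j:\,n(j)=n}p_j-s_n .$$

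### A. Knowledge Model

As in [1], costs, unit bounds, and flow limits are private. The market operator (MO) knows the topology, the flow functions, and the inelastic demands. We also let it know the intervals $I_e$ and one bound $a_n$ per bus on the price sensitivity of the units there.

### B. Model Assumptions

**Assumption 1** *(monotone flows)*: Each $g_{nm}$ is $C^2$ with positive derivative on its stability interval. The main examples are the quadratic model of [1],
$$g_{nm}(t)=B_et+\tfrac12G_et^2,\qquad |t|<B_e/G_e, \tag{Q}$$
and AC real power flow at fixed voltage magnitudes,
$$g_{nm}(t)=G_eV_n^2+V_nV_m(B_e\sin t-G_e\cos t),\qquad |t|<\arctan(B_e/G_e). \tag{AC}$$
We extend $g_{nm}$ affinely beyond its stability interval to a $C^1$ function on $\mathbb R$.

**Assumption 2** *(slack buses)*: At least one bus has its angle fixed at zero.

**Assumption 3** *(strong convexity)*: Each $c_j$ is $C^1$ and $\sigma_j$-strongly convex. The vector $a\ne0$ satisfies $a_n\ge\sum_{j:\,n(j)=n}1/\sigma_j$. Buses without units may have $a_n=0$.

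**Assumption 4** *(price-taking behavior)*: Agents treat the posted prices and charges as given.

Unmarked norms are Euclidean or spectral. We put $\|p\|_\sigma^2=\sum_j\sigma_jp_j^2$. For a bus vector $u$ that vanishes wherever $a$ does, we put $\|u\|_a^2=\sum_{a_n>0}u_n^2/a_n$. By Cauchy–Schwarz,
$$\|q(p)-q(p')\|_a\le\|p-p'\|_\sigma. \tag{1}$$

## III. MAXIMIZING SOCIAL WELFARE

Let $\Theta\subseteq[-\pi,\pi]^N$ be the set of angles that meet the stability, flow, and slack constraints. The constraints of each line confine $\theta_e$ to an interval, so $\Theta$ is a polytope. Let $X$ be the product of the unit intervals and $\Theta$. The welfare problem, assumed feasible, is
$$\max_{x=(p,\theta)\in X}\ J(x):=-\sum_jc_j(p_j)\quad\text{s.t.}\quad h(x):=f(\theta)-q(p)=0. \tag{P}$$
Under (Q), this is Problem (P) of [1]. The vector $h(x)$ is the excess demand. It must vanish exactly, so surplus power cannot be discarded.

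## IV. SURPLUSES & COMPETITIVE EQUILIBRIA

### A. Agent Surplus Functions

At prices $\lambda$, unit $j$ earns $\lambda_{n(j)}p_j-c_j(p_j)$. Line $e=(n,m)$ earns the merchandizing surplus $-\psi_e(\theta_e;\lambda)$, where
$$\psi_e(t;\lambda)=\lambda_ng_{nm}(t)+\lambda_mg_{mn}(-t),\qquad \sum_e\psi_e(\theta_e;\lambda)=\lambda^\top f(\theta).$$
On $I_e$, the second derivative in $t$ is
$$\psi_e''=\begin{cases}(\lambda_n+\lambda_m)G_e&\text{under (Q)},\\ V_nV_m\big[(\lambda_n+\lambda_m)G_e\cos t-(\lambda_n-\lambda_m)B_e\sin t\big]&\text{under (AC)}.\end{cases}$$

The MO fixes rates $k_e\ge0$, posts reference angle differences $\tau_e$, and levies the *deviation charge* $k_e(\theta_e-\tau_e)^2$ on line $e$. Write $\langle v,w\rangle_k=\sum_ek_ev_ew_e$ and $\|v\|_k^2=\langle v,v\rangle_k$. The total TransCo surplus is then
$$\Psi(\theta;\lambda,\tau)=-\lambda^\top f(\theta)-\|\partial\theta-\tau\|_k^2 .$$

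### B. Competitive Equilibria with Deviation Charges

**Definition 1.** A pair $(\hat x,\hat\lambda)$ is a *competitive equilibrium with charges $k$* if

1. $\hat x$ is feasible for (P);
2. each $\hat p_j$ maximizes the surplus of unit $j$ at $\hat\lambda$;
3. $\hat\theta$ maximizes $\Psi(\,\cdot\,;\hat\lambda,\partial\hat\theta)$ over $\Theta$.

The equilibrium is *ordinary* if these conditions hold with $k=0$.

No charge is paid at an equilibrium, so all settlements are at the LMPs. Condition 3 is the joint maximization that the cooperating TransCos of [1] carry out. Section V-A addresses individual TransCos.

**Definition 2.** A pair $(x^*,\lambda^*)$ is *stationary* if it satisfies conditions 1 and 2, and $\lambda^{*\top}Df(\theta^*)(\theta-\theta^*)\ge0$ for all $\theta\in\Theta$. We call $\lambda^*$ a *stationary price*.

These are the Karush–Kuhn–Tucker (KKT) conditions of (P). Every equilibrium is stationary.

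## V. SOLUTION METHODOLOGY

In each round the MO posts prices and the units reply. The MO then posts a load flow as the reference $\tau$, the TransCos reply, and prices are updated. The schedules need not balance, so the load flow spreads their imbalance in proportion to $a$.

**Lemma 1.** For every $q\in\mathbb R^N$, the system $f(\theta)+\ell a=q$ has a solution $(\theta,\ell)\in\mathbb R^N\times\mathbb R$, unique up to a common shift of the angles. The map $T(q):=\partial\theta$ is Lipschitz, and $T(f(\theta))=\partial\theta$ for all $\theta$.

*Proof:* See Appendix A. ∎

**Definition 3.** The *gain* $\gamma(k)$ is the least $\gamma\ge0$ such that
$$\|T(q)-T(q')\|_k^2\le\gamma\,\|q-q'\|_a^2 \tag{2}$$
whenever $q$ and $q'$ agree at the buses with $a_n=0$. A *design* consists of rates $k$, a number $\mu>0$, and a nonempty closed convex set $\Lambda$ of prices with
$$\psi_e''(t;\lambda)\ge\mu-k_e\qquad(e\in\mathcal E,\ t\in I_e,\ \lambda\in\Lambda). \tag{3}$$
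The design is *admissible* if $\gamma=\gamma(k)<1$.

The gain is finite, scales linearly with $k$, and depends only on what the MO knows. Condition (3) is linear in $\lambda$ and allows merchandizing surpluses that are not concave.

To estimate the gain, let $L_B$ be the Laplacian with weights $B_e$. Define the matrix $H$ by $Hu=\partial\theta$, where $L_B\theta+\ell a=u$. Let $Z_{ne}=\sup|g_{nm}'-B_e|$ if $e$ joins $n$ to $m$, and let $Z_{ne}=0$ if $e$ does not meet $n$. Write $[k]$ for the diagonal matrix of $k$, and $|H|$ for the entrywise absolute value. For positive rates, set
$$\gamma_0(k)=\big\|[k]^{1/2}H[a]^{1/2}\big\|^2,\qquad \eta=\big\|[k]^{1/2}\,|H|\,Z\,[k]^{-1/2}\big\|.$$

**Lemma 2.** If $\eta<1$, then $\gamma(k)\le\gamma_0(k)/(1-\eta)^2$, and $T(q)$ is the fixed point of an explicit contraction with factor $\eta$.

*Proof:* See Appendix B. ∎

Under (Q), the nonzero entries of $Z$ are $G_e\max_{t\in I_e}|t|$. Thus $\eta$ measures marginal losses.

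### A. Price Response

Fix an admissible design and $\lambda\in\Lambda$.

*1) DistCo and GenCo optimizations:* Each unit reports the unique maximizer $p_j(\lambda)$ of its surplus.

*2) TransCo optimizations:* The MO posts $\tau=T(q(p(\lambda)))$, and the TransCos report
$$\theta(\lambda)=\arg\max_{\theta\in\Theta}\Psi(\theta;\lambda,\tau).$$
By (3), each line's surplus net of its charge has second derivative at most $-\mu-k_e$. The maximizer is therefore unique, and it can be computed by the ADMM exchange of boundary angles used in [1]. The constraints that equate different owners' copies of an angle are affine, so they have multipliers, and these sum to zero at each bus. With these multipliers as budget-neutral prices on boundary angles, each TransCo also maximizes its own surplus.

Write $x=x(\lambda)=(p,\theta)$ for the response, $q=q(p)$, and $d=\partial\theta-\tau$. For any $x'=(p',\theta')\in X$, with $q'=q(p')$ and $v=\partial\theta-\partial\theta'$, we have
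$$J(x)-J(x')\ge\lambda^\top(q'-q)+\tfrac12\|p-p'\|_\sigma^2, \tag{4}$$
$$\lambda^\top\big(f(\theta')-f(\theta)\big)\ge2\langle d,v\rangle_k+\tfrac12\big(\mu\|v\|^2-\|v\|_k^2\big). \tag{5}$$
Inequality (4) follows from strong concavity of the unit surpluses. For (5), optimality of $\theta$ gives $-\sum_e\psi_e'(\theta_e;\lambda)v_e\ge2\langle d,v\rangle_k$, and (3) bounds the Taylor remainder.

If $(x^*,\lambda^*)$ is stationary and $\lambda^*\in\Lambda$, then the reference at $\lambda^*$ is $\partial\theta^*$ by Lemma 1. So $\theta^*$ satisfies the first-order condition of the concave TransCo problem. Hence $x(\lambda^*)=x^*$, and (4) and (5) hold there with $d=0$.

### B. Price Update

Prices rise with excess demand and are projected onto $\Lambda$:
$$\lambda^{t+1}=\Pi_\Lambda\big(\lambda^t+\alpha\,h(x^t)\big),\qquad x^t=x(\lambda^t). \tag{6}$$
Let $L$ satisfy $\|f(\theta)-f(\theta')\|\le L\|\partial\theta-\partial\theta'\|$ on $\Theta$. One may take $L=\sqrt{2\deg_{\max}}\,\max|g_{nm}'|$, where $\deg_{\max}$ is the largest degree. Define
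$$C=\frac{L^2}{\mu}+\frac{\max_na_n}{1-\gamma}.$$
Given a stationary pair, we measure the error of $x$ by
$$E(x)=(1-\gamma)\|p-p^*\|_\sigma^2+\mu\|\partial\theta-\partial\theta^*\|^2 .$$
On $X$, it vanishes only at $x^*$.

**Lemma 3.** Let the design be admissible, $\lambda\in\Lambda$, and $x=x(\lambda)$.

(a) If $(x^*,\lambda^*)$ is stationary and $\lambda^*\in\Lambda$, then
$$(\lambda^*-\lambda)^\top h(x)\ \ge\ E(x)\ \ge\ \|h(x)\|^2/C. \tag{7}$$

(b) Whether or not such a pair exists, every feasible $x'$ satisfies
$$J(x')\le J(x)-\lambda^\top h(x)+\frac{\gamma}{2(1-\gamma)}\|d\|_k^2 .$$

*Proof:* See Appendix C. ∎

Part (a) is the weak axiom. Part (b) lets the MO certify near-optimality from quantities it observes. Its error terms vanish with $h(x)$, because $d=T(f(\theta))-T(q)$.

## VI. ANALYSIS

### A. Convergence to the Global Optimum

**Theorem 1.** Let the design be admissible, and suppose (P) has a stationary pair $(x^*,\lambda^*)$ with $\lambda^*\in\Lambda$.

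(i) Every feasible $x$ satisfies $J(x^*)-J(x)\ge E(x)/2$. Thus $x^*$ is the unique global optimum.

(ii) For every $\lambda^0\in\Lambda$ and $0<\alpha\le1/C$, process (6) converges to a competitive equilibrium $(x^*,\hat\lambda)$ with charges $k$, and
$$\sum_{t\ge0}E(x^t)\le\|\lambda^0-\lambda^*\|^2/\alpha .$$

(iii) Suppose also that the costs are $C^2$, and that the gradients of the balance equations and of the active affine constraints of $X$ are linearly independent at $x^*$. Then the convergence is geometric.

*Proof:* *Part (i).* Add (4) and (5) at $\lambda^*$, with $x$ as the comparison point. Both points are feasible, so the price terms cancel. With $v=\partial\theta^*-\partial\theta$,
$$J(x^*)-J(x)\ge\tfrac12\big(\|p-p^*\|_\sigma^2+\mu\|v\|^2-\|v\|_k^2\big).$$
Feasibility also gives $v=T(q(p^*))-T(q(p))$. So $\|v\|_k^2\le\gamma\|p-p^*\|_\sigma^2$ by (1) and (2), which proves (i).

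*Part (ii).* Projection is nonexpansive, so (7) gives
$$\begin{aligned}\|\lambda^{t+1}-\lambda^*\|^2&\le\|\lambda^t-\lambda^*\|^2-2\alpha E(x^t)+\alpha^2CE(x^t)\\&\le\|\lambda^t-\lambda^*\|^2-\alpha E(x^t).\end{aligned} \tag{8}$$
Summing proves the stated bound. Hence $x^t\to x^*$, and the bounded sequence $\lambda^t$ has a cluster point $\hat\lambda\in\Lambda$.

The responses are unique maximizers of jointly continuous functions over fixed compact sets, so $x(\cdot)$ is continuous and $x(\hat\lambda)=x^*$. Since $x^*$ is feasible, the reference at $\hat\lambda$ is $\partial\theta^*$. Thus $(x^*,\hat\lambda)$ is an equilibrium, and in particular it is stationary. By (8) with $\hat\lambda$ in place of $\lambda^*$, the distance $\|\lambda^t-\hat\lambda\|$ is nonincreasing. It therefore tends to zero.

*Part (iii).* Let $S$ be the span of the gradients of the constraints of $X$ that are active at $x^*$. For large $t$, no other constraint is active at $x^t$. The agents' first-order conditions then place $\nabla J(x^t)-Dh(x^t)^\top\lambda^t$ within $O(\|d^t\|_k)$ of $S$, while $\nabla J(x^*)-Dh(x^*)^\top\hat\lambda\in S$.

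Both $\|x^t-x^*\|$ and $\|d^t\|_k$ are $O(\sqrt{E(x^t)})$, the latter by (1) and (2). Subtracting the two conditions, we find that $Dh(x^*)^\top(\lambda^t-\hat\lambda)$ lies within $O(\sqrt{E(x^t)})$ of $S$. Linear independence gives $\|\lambda^t-\hat\lambda\|^2\le C'E(x^t)$ for a constant $C'$. By (8), the squared distance to $\hat\lambda$ eventually contracts by a fixed factor in each round. It also dominates $\alpha E(x^t)$. ∎

For model (Q), define
$$\Lambda_\kappa=\{\lambda:\ \tfrac12(\lambda_n+\lambda_m)\ge-\kappa\text{ on every line}\},\qquad \kappa_*=\frac1{\gamma(2G)},\qquad \kappa_0=\frac1{\gamma_0(2G)},$$
where $G=(G_e)$ and $1/0=\infty$.

**Corollary 1.** Under (Q), every network has $\kappa_*>0$. If $\eta<1$ for the rates $2G$, then $\kappa_*\ge(1-\eta)^2\kappa_0$. For $0\le\kappa<\kappa_*$ there is an admissible design with $\Lambda=\Lambda_\kappa$. Theorem 1 therefore applies whenever some stationary price lies in $\Lambda_\kappa$.

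*Proof:* The bounds follow from Lemmas 1 and 2. Choose $\kappa'\in(\kappa,\kappa_*)$, $k=2\kappa'G$, and $\mu=2(\kappa'-\kappa)\min_eG_e$. Then (3) holds and $\gamma=\kappa'/\kappa_*<1$. ∎

The setting of [1] is recovered with $k=0$ and $\Lambda=\{\lambda:(\lambda_n+\lambda_m)G_e\ge\mu\text{ on every line}\}$ for small $\mu$. The equilibrium is then ordinary. No load flow is needed in that case, so the restriction $|t|<B_e/G_e$ can be dropped.

The hypothesis on the stationary price can also be ensured from the data.

**Lemma 4.** Suppose that $\{q(p)-L_B\theta:x\in X\}$ contains $[-\rho,\rho]^N$, where
$$\rho>\beta:=\max_{\theta,\theta'\in\Theta}\big\|f(\theta')+Df(\theta')(\theta-\theta')-L_B\theta\big\|_\infty .$$
Then every optimum has a stationary price with $\|\lambda^*\|_1\le(\max_XJ-\min_XJ)/(\rho-\beta)$.

*Proof:* See Appendix D. ∎

When the conductances in (Q) are scaled toward zero, $\beta\to0$ and $\kappa_*\to\infty$. So Corollary 1 covers every market with a fixed margin $\rho$ once losses are small enough, whatever the signs of its prices.

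### B. A Logarithmic Number of Rounds

An ellipsoid update gives fast convergence without the regularity required in part (iii), and it tolerates inexact responses. The idea of retaining a ball by strict cuts follows [12].

**Theorem 2.** Let the design be admissible, let $R,\varepsilon>0$, and suppose $\Lambda^R=\{\lambda\in\Lambda:\|\lambda\|\le R\}$ is nonempty. Suppose the MO observes excess demand with error at most $\delta=\min\{\varepsilon/2,\ \varepsilon^2/(16CR)\}$. Within
$$\big\lceil2N(N+1)\ln(1+16CR/\varepsilon)\big\rceil$$
rounds, it can either find $\lambda\in\Lambda^R$ with $\|h(x(\lambda))\|\le2\varepsilon$, or correctly conclude that $\Lambda^R$ contains no stationary price. If $\Lambda^R$ contains a stationary price, the output satisfies $E(x(\lambda))\le4R\varepsilon$.

*Proof:* Put $r=\varepsilon/(16C)$ and start with the ball of radius $R+r$ about the origin. Given an ellipsoid with center $\xi$, let $\lambda=\Pi_{\Lambda^R}(\xi)$.

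If $\|\lambda-\xi\|\ge r$, set $w=\lambda-\xi$. Otherwise post $\lambda$, let $w$ be the observed excess demand, and stop if $\|w\|\le\varepsilon$. If the process has not stopped, pass to the smallest ellipsoid containing the half of the current one on which $w^\top(y-\xi)\ge0$. This multiplies the volume by less than $e^{-1/(2(N+1))}$.

Let $\lambda^*\in\Lambda^R$ be stationary. We claim that $w^\top(\lambda^*-\xi)\ge r\|w\|$ at every cut. In the first case, the projection inequality gives $w^\top(\lambda^*-\xi)\ge\|w\|^2$. In the second, $\|h(x(\lambda))\|\ge\|w\|/2$, so by (7),
$$w^\top(\lambda^*-\lambda)\ge\frac{\|w\|^2}{4C}-2R\delta\ge\frac{\|w\|^2}{8C}\ge2r\|w\|.$$
The claim follows because $\|\lambda-\xi\|<r$.

Every ellipsoid thus contains the ball of radius $r$ about $\lambda^*$. After the stated number of cuts, its volume is too small for this. So if the process has not stopped, no such $\lambda^*$ exists. On stopping, $\|h(x(\lambda))\|\le2\varepsilon$, and (7) gives the bound on $E$. ∎

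### C. Sharpness of the Threshold

A *price-query procedure* is a deterministic procedure that knows all data except the cost functions. It posts arbitrary prices adaptively, observes the response of every unit, and outputs a dispatch $p$ when it stops. The TransCo responses of Section V can be computed from this information.

**Theorem 3.** Under (Q), fix $a$ and a network with one slack bus and with $0$ interior to every $I_e$. Let $\kappa>\kappa_0$. Consider the markets on this network (choices of units, demands, and flow limits consistent with $a$) whose optima have stationary prices in $\Lambda_\kappa$. There is $\varepsilon_0>0$ such that no price-query procedure stops on all these markets with an output within $\varepsilon_0$ of an optimal dispatch.

*Proof:* We build a market with a curve of optima and then hide a small improvement on that curve, as in resisting-oracle arguments [13].

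*Step 1.* Fix $\kappa'\in(\kappa_0,\kappa)$. Call $u$ *balanced* if $\mathbf 1^\top u=0$, and put
$$F(u)=\|u\|_a^2-2\kappa'\sum_eG_e(Hu)_e^2 .$$
By the definition of $\kappa_0$, $F$ takes a negative value. Subtracting $a\,\mathbf 1^\top u/\mathbf 1^\top a$ from $u$ preserves $Hu$ and does not increase $\|u\|_a$. So $F$ is negative on some balanced vector.

Let $U\subseteq\{n:a_n>0\}$ be a minimal set supporting such a vector $\bar u$. Then $|U|\ge2$. Relabel and rescale so that $\bar u_1=1$, and put $U'=U\setminus\{1\}$. By minimality, $F\ge0$ on balanced vectors supported on $U'$. For $n\in U'$, replace the coefficient $1/a_n$ in $F$ by a slightly larger $\sigma_n$. The resulting form $\tilde F$ is positive definite on those vectors, and still $\tilde F(\bar u)<0$.

*Step 2.* Take $s=0$ and place one unit at each bus of $U$. For $n\in U'$, let $c_n(p)=\frac12\sigma_np^2-\kappa'p$, with bounds too wide to bind. Define
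$$W(z)=\min\Big\{\sum_{n\in U'}c_n(f_n(\theta)):\ \theta\in\Theta,\ f_1(\theta)=z,\ f_n(\theta)=0\text{ for }n\notin U\Big\}.$$
Since $\sum_nf_n=\sum_eG_e\theta_e^2$, the objective equals $\kappa'z+\Phi(\theta)$ on the constraint set, where
$$\Phi(\theta)=\tfrac12\sum_{n\in U'}\sigma_nf_n(\theta)^2-\kappa'\sum_eG_e\theta_e^2 .$$
At $z=0$, $\Phi$ is the Lagrangian with all multipliers equal to $-\kappa'$. Its gradient vanishes at $\theta=0$. In a direction $y$ for which $u=L_By$ is supported on $U$, its second derivative there is $\tilde F(u)-u_1^2/a_1$. This is positive on the nonzero tangent directions, for which $u$ is supported on $U'$. The constraint gradients are independent, being a proper subset of the rows of $L_B$.

So $\theta=0$ is a strict local minimizer that satisfies the second-order sufficient conditions. Choose positive flow limits so small that it is the only global minimizer at $z=0$. By the implicit function theorem, the KKT system has a locally unique solution that is smooth in $z$. By compactness, global minimizers tend to $0$ as $z\to0$, so for small $z$ they coincide with this solution.

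Thus $W$ is smooth near $0$. The multipliers, together with the marginal costs on $U'$, form a price vector $\lambda(z)$ with
$$Df(\theta(z))^\top\lambda(z)=0,\qquad \lambda_1(z)=-W'(z),\qquad \lambda(0)=-\kappa'\mathbf 1 .$$

Independence of the constraints also gives a smooth feasible curve, parametrized by $z$, whose tangent $y$ at $0$ satisfies $L_By=\bar u$. Comparing $W$ with the objective along this curve gives
$$W''(0)\le\tilde F(\bar u)-1/a_1<-1/a_1 .$$
Choose $r>0$ so small that the above holds on $[-r,r]$, with $-W''>1/a_1$ and $\lambda(z)\in\Lambda_\kappa$ there. Give the unit at bus 1 the range $[-r,r]$ and the cost $c_1=-W$. Every $z\in[-r,r]$ is then the output of that unit in an optimum, with stationary price $\lambda(z)$.

*Step 3.* Suppose a procedure stops on this market and assigns $\hat z$ to the unit at bus 1. Choose $z_0\in(-r,r)$ with $|z_0-\hat z|>r/2$, distinct from the finitely many observed responses of that unit. Subtract from $c_1$ a smooth nonnegative bump whose unique maximum is at $z_0$ and whose support avoids those responses. Make it small enough that $c_1''\ge1/a_1$ still holds.

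The observed responses still satisfy their first-order conditions, so the procedure has the same output. Every optimum now has $p_1=z_0$. Since the bump has zero derivative at $z_0$, the price $\lambda(z_0)$ is still stationary. Take $\varepsilon_0=r/2$. ∎

On each such network, the critical depth of the price floor therefore lies in $[\kappa_*,\kappa_0]$. When $\eta<1$, this interval is contained in $[(1-\eta)^2\kappa_0,\ \kappa_0]$. The next result shows that the constant one remains a barrier when all costs are disclosed.

**Theorem 4.** Fix a rational $\epsilon\in(0,1]$. Under (Q) with quadratic costs, it is strongly NP-hard to compute the value of (P) within $\epsilon/(16N)$. This holds even if the input includes a design with $\gamma\le1+\epsilon$ whose set $\Lambda$ contains a stationary price of every optimum.

*Proof:* We reduce from unweighted maximum cut, which is NP-hard [14]. Let $\mathcal F$ be the edge set of a graph on $N\ge2$ vertices, and put $\zeta=\epsilon/(100N^2)$. Take the complete network with one slack bus, $s=0$, and
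$$B_e=\frac1N,\qquad G_e=\frac\zeta N\Big(1+\frac\epsilon2\mathbf 1_{e\in\mathcal F}\Big),\qquad I_e=[-1,1],\qquad K_e=2 .$$
Each bus has one unit with range $[-2,2]$ and cost $p^2/2-p/(2\zeta)$, and $a=\mathbf 1$.

Let $\theta^\circ$ be $\theta$ minus its mean, so that $\|\partial\theta\|^2=N\|\theta^\circ\|^2$. Then $f(\theta)=\theta^\circ+b(\theta)$, with $0\le b_n\le\zeta$ on $\Theta$. Neither the flow limits nor the unit bounds can bind. Every $\theta\in\Theta$ is therefore feasible with $p=f(\theta)$, and
$$J=\frac1{2\zeta}\sum_eG_e\theta_e^2-\frac12\|\theta^\circ+b\|^2=\frac{\epsilon}{4N}\sum_{e\in\mathcal F}\theta_e^2-b^\top\theta^\circ-\frac12\|b\|^2 .$$
The last two terms total at most $2N\zeta=\epsilon/(50N)$ in absolute value.

Up to shifts, $\Theta$ is the cube $[0,1]^N$. On the cube, the maximum of the convex function $\sum_{\mathcal F}\theta_e^2$ is the maximum cut. An estimate of the value of (P) within $\epsilon/(16N)$ thus gives the maximum cut within $0.25+0.08<1/2$, and so determines it.

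It remains to supply the design. An optimum minimizes $\sum_nc_n(f_n(\theta))$ over $\Theta$. So it is stationary, with $\lambda_n^*=p_n^*-1/(2\zeta)\ge-\kappa$, where $\kappa=2+1/(2\zeta)$. Take $\Lambda=\Lambda_\kappa$, $k=2(\kappa+1)G$, and $\mu=2\zeta/N$. Then (3) holds, and $k_e\le(1+6\zeta)(1+\epsilon/2)/N$.

Let $\Delta$ denote the difference between two load flows. We have $|\Delta b_n|\le\frac{3\zeta}{2N}\sum_{e\ni n}|\Delta\theta_e|$, so Cauchy–Schwarz gives $\|\Delta b\|\le3\zeta\|\Delta\theta^\circ\|$. Removing means from $\Delta\theta^\circ+\Delta b+\Delta\ell\,\mathbf 1=\Delta q$ gives $(1-3\zeta)\|\Delta\theta^\circ\|\le\|\Delta q\|$. Since $\zeta\le\epsilon/400$,
$$\gamma\le\frac{(1+6\zeta)(1+\epsilon/2)}{(1-3\zeta)^2}\le(1+13\zeta)(1+\epsilon/2)\le1+\epsilon .$$
All numerators and denominators in the instance are polynomially bounded in $N$. ∎

## VII. NUMERICAL EXAMPLE

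The following market has increasing costs but no ordinary equilibrium. Buses 1, 2, 3 form a triangle, bus 4 is attached to bus 1, and bus 3 is the slack bus. Every line follows (Q) with $B_e=10$, $G_e=1$, and $I_e=[-0.2,0.2]$. The only effective flow limit is $K_{13}=0.50125$, which amounts to $|\theta_1|\le0.05$. The demands are $s=(0.49375,\,0,\,3,\,0)$. Put
$$\theta^*=(0.05,\,0.15,\,0,\,0.05),\qquad \lambda^*=(-10,\,17,\,45,\,-10),\qquad (p_2^*,p_3^*)=(2.51625,\,1.0125).$$
Buses 2 and 3 have generators with range $[0,5]$ and costs $\lambda_n^*p+\frac12(p-p_n^*)^2$, and $a=(0,1,1,0)$.

Substitution gives $h(x^*)=0$. The derivatives of $\lambda^{*\top}f$ in $\theta_1,\theta_2,\theta_4$ at $\theta^*$ are $-818.95,\,0,\,0$. Since $\theta_1^*$ is at its upper limit, the pair is stationary.

The columns of $H$ have squared norms $1/200,\ 1/600,\ 1/600,\ 3/200$, and the second and third are opposite. Hence $\kappa_0=150$. The squared Frobenius norm of $H$ is $7/300$, and $\|Z\|^2\le0.24$, so $\eta<0.075$ and $\kappa_*>128$. The design with $\Lambda=\Lambda_{10}$, $k_e=30$, and $\mu=10$ therefore has $\gamma<0.12$. By Theorem 1, $x^*$ is the unique optimum, and process (6) converges to it.

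An ordinary equilibrium maximizes the Lagrangian $J-\lambda^\top h$ at a feasible point, so its allocation would be $x^*$. Its price would be $\lambda^*$, because the marginal costs fix $\lambda_2$ and $\lambda_3$, and stationarity in $\theta_2$ and $\theta_4$ fixes the other two. At $\lambda^*$, however, line $\{1,4\}$ earns $10(\theta_1-\theta_4)^2$, and its owner gains by moving $\theta_4$. So no ordinary equilibrium exists, and the conclusion of the theorem in [1] cannot hold for this market.

## VIII. CONCLUSIONS & FUTURE WORK

A deviation charge centered at the load flow lets a pricing process find the global welfare optimum at negative prices, provided the gain is below one. That constant cannot be raised. Three questions remain open: the exact critical floor within $[\kappa_*,\kappa_0]$, whether the rates $k$ can be learned during the process, and how to include variable voltage magnitudes.

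## APPENDIX

### A. Proof of Lemma 1

Fix $\theta_1=0$ and consider the $C^1$ map $(\theta,\ell)\mapsto f(\theta)+\ell a$ from $\mathbb R^N$ to itself. Its derivative sends $(y,l)$ to $My+la$, where $(My)_n=\sum_{m\sim n}w_{nm}(y_n-y_m)$. The weights $w_{nm}=g_{nm}'$ lie in a fixed compact subset of $(0,\infty)$.

For any such weights, $-M$ generates an irreducible Markov chain. So the kernel of $M$ consists of the constants, and $\pi^\top M=0$ for some positive vector $\pi$. If $My+la=0$, then $l\,\pi^\top a=0$, whence $l=0$ and $y=0$. By compactness, the inverses of these derivatives are uniformly bounded.

Hadamard's theorem states that a $C^1$ map of $\mathbb R^N$ with uniformly bounded inverse derivative is a diffeomorphism onto $\mathbb R^N$ [15]. The inverse map has bounded derivative, so it is Lipschitz. For $q=f(\theta)$, the pair $(\theta,0)$ is a solution, which gives the last claim. ∎

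### B. Proof of Lemma 2

Write $f(\theta)=L_B\theta+\tilde f(\partial\theta)$, where $\tilde f$ collects the remainders of the individual lines. Entrywise, $|\tilde f(t)-\tilde f(t')|\le Z|t-t'|$. So the map $t\mapsto H(q-\tilde f(t))$ is $\eta$-Lipschitz in $\|\cdot\|_k$. This map treats losses as fictitious demands, as in [7], and $T(q)$ is its fixed point. Comparing two fixed points gives
$$\|T(q)-T(q')\|_k\le\sqrt{\gamma_0(k)}\,\|q-q'\|_a+\eta\,\|T(q)-T(q')\|_k ,$$
which is the stated bound. ∎

### C. Proof of Lemma 3

*(a)* Put $q^*=q(p^*)$, $v=\partial\theta-\partial\theta^*$, and $u=T(q)-T(q^*)$, so that $u=v-d$. Apply (4) at $\lambda$ with comparison point $x^*$, and at $\lambda^*$ with comparison point $x$. The sum is
$$(\lambda-\lambda^*)^\top(q-q^*)\ge\|p-p^*\|_\sigma^2 .$$
The same two applications of (5) give
$$\begin{aligned}(\lambda^*-\lambda)^\top\big(f(\theta)-f(\theta^*)\big)&\ge\mu\|v\|^2+2\langle d,v\rangle_k-\|v\|_k^2\\&=\mu\|v\|^2+\|d\|_k^2-\|u\|_k^2 .\end{aligned}$$
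Add the two inequalities and use $f(\theta^*)=q^*$. Since $\|u\|_k^2\le\gamma\|p-p^*\|_\sigma^2$ by (1) and (2), we obtain the first inequality in (7). For the second, note that
$$\|h(x)\|\le L\|v\|+(\max_na_n)^{1/2}\|p-p^*\|_\sigma,$$
and apply Cauchy–Schwarz.

*(b)* Put $\omega=\|p-p'\|_\sigma$ and $u=T(q)-T(q')$. Feasibility of $x'$ gives $v=d+u$ in (5), and $\|u\|_k\le\sqrt\gamma\,\omega$. Adding (4) and (5),
$$\begin{aligned}J(x)-J(x')-\lambda^\top h(x)&\ge\tfrac12\omega^2+\tfrac32\|d\|_k^2+\langle d,u\rangle_k-\tfrac12\|u\|_k^2\\&\ge\tfrac12(1-\gamma)\omega^2-\sqrt\gamma\,\omega\|d\|_k .\end{aligned}$$
Minimizing over $\omega$ proves the claim. ∎

### D. Proof of Lemma 4

Let $x^*$ be optimal. The Fritz John conditions for smooth equality constraints over a closed convex set [16] give $(\nu,\lambda)\neq0$, with $\nu\ge0$, such that
$$\big(\nu\nabla J(x^*)-Dh(x^*)^\top\lambda\big)^\top(x-x^*)\le0\qquad(x\in X).$$
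Choose $x\in X$ with $q(p)-L_B\theta=\rho\operatorname{sign}(\lambda)$. By concavity of $J$ and $h(x^*)=0$,
$$\nu\big(J(x)-J(x^*)\big)\le\lambda^\top\big(f(\theta^*)+Df(\theta^*)(\theta-\theta^*)-q(p)\big)\le-(\rho-\beta)\|\lambda\|_1 .$$
If $\nu=0$, this forces $\lambda=0$, a contradiction. So $\lambda^*=\lambda/\nu$ is a stationary price, and it satisfies the bound. ∎
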